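# Creator Competition in Search: A Short Proof of the Symmetric Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Tang, Liu, Xu and Yao base their study of AI Overviews on the theorem that creators with identical costs have a unique symmetric mixed Nash equilibrium. We give a short, self-contained proof that uses no existence theorem and does not analyze the shape of asymmetric supports. We also determine when this equilibrium is the only one. Asymmetric equilibria exist exactly when there are at least three creators and the marginal cost at zero lies strictly between the smallest and largest position biases, which never happens for power costs. Separately, we show by example that two other theorems of the same paper fail as stated, and prove restricted versions of them.

## 1 Introduction

An AI-generated summary at the top of a results page changes the attention that each ranked page receives, and hence the reward for writing a good page. Wu et al. [1] model this effect as a contest in which a creator earns her effort times the position bias of her rank, minus a convex cost. Their main theorem on symmetric creators [1, Theorem 4.1] gives a unique symmetric equilibrium, and its proof also asserts that there is no other equilibrium. This is what makes the search engine's long-term profit well defined.

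That proof is long. Existence comes from Reny's theorem [2], after a check of payoff security in the Lévy–Prokhorov metric. Symmetry takes six steps, which treat utilities, the lowest effort, atoms, upper endpoints, lower endpoints and gaps. We therefore ask:

*Can one show that two creators play the same distribution without first describing their supports?*

One can. Wherever a creator best responds with positive effort, her distribution function is at most that of any rival with the same cost, since otherwise the rival would gain by copying her. Off her support her distribution function is flat, so the inequality persists. Unless there is an atom at zero, exchanging the two creators gives equality. The common distribution can then be written down and checked directly.

The contributions are the following. (a) **Proof:** we derive the theorem under its original hypotheses from two short lemmas. (b) **Scope:** we find the exact condition under which every equilibrium is symmetric. It holds for all power costs, but not for every cost allowed in [1]. (c) **Related statements:** the other two theorems in the body of [1], on flat compensation and on binary types, are false as stated. We prove flatness for power costs with exponent $\beta\ge2$ and profitability $\alpha\le\beta-1$, among compensations that leave full effort unprofitable. We prove uniqueness of utilities for binary types whose marginal costs at zero are below the smallest position bias. Nothing in (c) is needed for (a) or (b).

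## 2 Related Works

**Content Creator Competition.** The only earlier proof of the theorem that we know is in [1, Appendices B and C]. Our identity (2) appears there, in the proof of a lemma credited to Xiao [3]. So does the idea of comparing utilities at the top of a support. For unequal costs, [1, Proposition F.3] also compares two distribution functions on the support of one of them, but it refers the equal-cost case back to the six-step proof. Our observation is that a one-sided comparison of this kind can replace that proof. For rewards that do not scale with effort, Golrezaei, Hajiaghayi and Shin [4] prove existence through Reny's theorem, and uniqueness among symmetric equilibria. They also combine sign patterns of the gradient with first-order conditions, as we do for Proposition 4.4.

**Contest Design.** Baye, Kovenock and de Vries [5] and Barut and Kovenock [6] characterize the equilibria of all-pay auctions with one and several prizes. Building an equilibrium from the indifference condition is standard there, and our asymmetric equilibria adapt the atoms at zero found in [5]. Excluding ties by slight overbidding is also standard; see Siegel [7], and [8] for payoffs that are not monotone in effort. Johnen and Ronayne [9] prove an analogous dichotomy between uniqueness and asymmetric equilibria in price competition.

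## 3 Model

**Web page creation.** We use the model of [1]. Each of $n\ge2$ creators picks an effort in $[0,1]$. Creators are ranked by decreasing effort, with ties broken uniformly at random. Effort $x$ at rank $k$ gives creator $i$ the utility $xp_k-\gamma_i g(x)$, where $p_1>\dots>p_n>0$ and $\gamma_i>0$. The function $g$ is differentiable, strictly increasing and strictly convex, with $g(0)=0$. Full effort is unprofitable: $p_1<\gamma_i g(1)$. We never need the bound $p_1\le1$ assumed in [1].

In the game $\mathcal G^{(1)}$ all $\gamma_i$ equal $\gamma$. In $\mathcal G^{(2)}$, $n_H\ge1$ creators have parameter $\gamma_H$ and the other $n_L\ge1$ have $\gamma_L>\gamma_H$.

**Mixed strategies.** Efforts $X_1,\dots,X_n$ are independent, with distribution functions (CDFs) $F_i$ and closed supports $S_i$. Let $U_i(x)$ be creator $i$'s expected utility from effort $x$, and let $u_i=\mathbb E\,U_i(X_i)$. The profile is a *mixed Nash equilibrium* (MNE) if $U_i\le u_i$ on $[0,1]$ for all $i$. It is *symmetric* if the $F_i$ coincide.

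**Winning all ties.** If creator $i$ won every tie, her expected position bias and utility would be
$$W_i(x)=\mathbb E\,p_{1+\#\{j\ne i:\,X_j>x\}},\qquad V_i(x)=xW_i(x)-\gamma_i g(x).\tag{1}$$
The function $W_i$ is nondecreasing and right-continuous, so $V_i$ is upper semicontinuous. We have $U_i(x)\le V_i(x)$, with strict inequality exactly when $x>0$ and some rival has an atom at $x$.

For $i\neq j$, let $N$ count the creators other than $i,j$ whose effort exceeds $x$, and put $D_{ij}(x)=\mathbb E[p_{N+1}-p_{N+2}]>0$. Then $W_i(x)=\mathbb E\,p_{N+2}+F_j(x)D_{ij}(x)$, and therefore
$$W_i(x)-W_j(x)=D_{ij}(x)\bigl(F_j(x)-F_i(x)\bigr).\tag{2}$$

**Search engine's objective** (used only in Section 4.2). A compensation vector $\boldsymbol c$ replaces $p_k$ by $p_k+c_k$ in the creators' utilities. It is *admissible* if $c_1\ge\dots\ge c_n\ge0$ and full effort stays unprofitable. With $\boldsymbol p$ fixed, the equilibrium profit is
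$$\Pi(\boldsymbol c)=\sum_{k=1}^n(\alpha p_k-c_k)\,\mathbb E X_{(k)}+\alpha p_0\,h\Bigl(\frac1n\sum_{i=1}^n\mathbb EX_i\Bigr).$$
Here $X_{(k)}$ is the $k$-th highest effort, $\alpha,p_0>0$, and $h$ is continuously differentiable, increasing and concave.

## 4 Symmetric Creators

### 4.1 Equilibrium Properties

Let $\underline x$ be the unique maximizer of $xp_n-\gamma g(x)$ on $[0,1]$, let $u^*$ be the maximum, and write $\kappa=\gamma g'(0)$. Define
$$b_k(y)=\binom{n-1}{k-1}y^{n-k}(1-y)^{k-1},\qquad P(y)=\sum_{k=1}^n b_k(y)p_k,\qquad K(x)=\frac{u^*+\gamma g(x)}{x}.$$
If $\underline x=0$, then $u^*=0$ and we set $K(0)=\kappa$.

The value $P(y)$ is the expected position bias of a creator who beats each rival independently with probability $y$. It increases strictly and continuously from $p_n$ to $p_1$. The value $K(x)$ is the bias needed to earn $u^*$ with effort $x$, so $K\ge p_n$. Put
$$F^*(x)=\begin{cases}0,&x<\underline x,\\ P^{-1}\bigl(\min\{K(x),p_1\}\bigr),&x\ge\underline x.\end{cases}\tag{3}$$

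**Theorem 4.1.** *In the game $\mathcal G^{(1)}$:*

1. *There is exactly one symmetric MNE. In it, every creator plays $F^*$ and earns $u^*$.*
2. *If $\kappa\le p_n$, in particular if $g(x)=x^\beta$ with $\beta>1$, there is no other MNE.*
3. *In general, an asymmetric MNE exists if and only if $n\ge3$ and $p_n<\kappa<p_1$.*

The proof is in Appendix A. We first show that the equilibrium conditions hold for $V_i$ in place of $U_i$, so that (2) can be used before anything is known about atoms. One inequality then gives both equal utilities and equal strategies. Existence is a direct check of (3).

Part 1 is the statement of [1, Theorem 4.1]. Parts 2 and 3 establish the stronger assertion that every MNE is symmetric [1, Lemma C.1] in all cases where it is true. The exception arises because [1] treats $\underline x$ as positive, which its hypotheses do not guarantee.

**Example 4.2.** Let $\boldsymbol p=(0.9,0.5,0.1)$, $\gamma=1$ and $g(x)=x^2+x/2$. Let two creators mix uniformly on $[0,0.4]$ while the third plays $0$. The first two earn $0$ on $[0,0.4]$ and less above it. At every effort the third earns no more than they would. This is an asymmetric MNE.

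### 4.2 Profit-Maximizing Mechanisms

Let $g(x)=x^\beta$ with $\beta\ge2$. According to [1, Theorem 4.2], if $c_n\le\alpha p_n$ then some optimal compensation has $c_1=\dots=c_{n-1}$. The argument there shows that a symmetrized objective is concave on each region where the order of the coordinates is fixed. This does not give concavity across regions, and the conclusion can fail.

**Example 4.3.** Let $n=3$, $\beta=2$, $\alpha=\gamma=3$, $h(x)=x$, $\boldsymbol p=(1,\frac12,\varepsilon)$ and $p_0=\varepsilon$. For all small $\varepsilon>0$, the profit has a maximizer among admissible vectors, and every maximizer satisfies $c_3<\alpha p_3$ and $c_1>c_2$.

Flatness does hold when profitability is low relative to the cost exponent.

**Proposition 4.4.** *Let $g(x)=x^\beta$ with $\beta\ge2$, and let $\alpha\le\beta-1$. Every maximizer of $\Pi$ among admissible vectors has $c_1=\dots=c_{n-1}$.*

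Appendix B proves both statements.

## 5 Asymmetric Creators with Binary Types

Theorem 5.2 of [1] has two parts. The first is uniqueness of equilibrium utilities, which we prove under an assumption that all power costs satisfy.

**Proposition 5.1.** *If $\gamma_Lg'(0)<p_n$, any two MNEs of $\mathcal G^{(2)}$ give the same utilities. A type-$L$ creator earns $u_L=\max_x\{xp_n-\gamma_Lg(x)\}$.*

The second part concerns *separated* equilibria, in which the effort ranges of the two types meet in at most one point. The *pseudo strategy* $F_H^u$ is the CDF that makes type-$H$ creators indifferent at utility $u$ when they compete alone for the top $n_H$ ranks. Condition (2) of that theorem requires, for some $u$, that the best utility of a type-$L$ creator against $F_H^u$ on its support equal $u_L$ and be attained at the left endpoint. The condition is claimed to guarantee a separated equilibrium. However, it does not stop a type-$H$ creator from deviating downward.

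**Example 5.2.** Let $n_H=n_L=2$, $g(x)=x^2$, $\gamma_H=1$, $\gamma_L=9/8$ and $\boldsymbol p=(0.9,\,0.51,\,0.5,\,0.3)$. The condition holds with $u=0.044$, but no separated equilibrium exists.

Appendix C proves both statements.

## 6 Conclusion and Discussion

The symmetry of equilibrium rests on one comparison between two creators. That comparison is uninformative only at zero effort, where rank has no value, and this accounts for all asymmetric equilibria of $\mathcal G^{(1)}$. We have not determined the optimal compensation when $\alpha>\beta-1$, nor given a replacement for the separation criterion.

## References

[1] Y. Wu, J. Tang, J. Liu, H. Xu and F. Yao. Mechanism design for AI Overviews: Creator incentives and long-term profit. arXiv:2601.22493, 2026.

[2] P. J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica* 67:1029–1056, 1999.

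[3] J. Xiao. Asymmetric all-pay contests with heterogeneous prizes. *Journal of Economic Theory* 163:178–221, 2016.

[4] N. Golrezaei, M. Hajiaghayi and S. Shin. Optimal contest beyond convexity. arXiv:2604.04844, 2026.

[5] M. R. Baye, D. Kovenock and C. G. de Vries. The all-pay auction with complete information. *Economic Theory* 8:291–305, 1996.

[6] Y. Barut and D. Kovenock. The symmetric multiple prize all-pay auction with complete information. *European Journal of Political Economy* 14:627–644, 1998.

[7] R. Siegel. All-pay contests. *Econometrica* 77:71–92, 2009.

[8] R. Siegel. Contests with productive effort. *International Journal of Game Theory* 43:515–523, 2014.

[9] J. Johnen and D. Ronayne. The only dance in town: Unique equilibrium in a generalized model of price competition. Oxford Department of Economics Discussion Paper 874, 2020.

[10] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5:285–309, 1955.

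## Appendix A: Properties of Symmetric Equilibrium

### A.1 Two Lemmas

Both lemmas concern an arbitrary MNE, with arbitrary cost parameters.

**Lemma A.1.** *We have $V_i\le u_i$ on $[0,1]$, with equality on $S_i$. No two creators have an atom at the same positive effort.*

**Proof.** For $x<z\le1$ we have $u_i\ge U_i(z)\ge zW_i(x)-\gamma_ig(z)$, and letting $z\downarrow x$ gives $u_i\ge V_i(x)$. Also $V_i(1)<0=U_i(0)\le u_i$. Thus $U_i\le V_i\le u_i$ everywhere.

Since $\mathbb E\,U_i(X_i)=u_i$, both inequalities are almost surely equalities at $X_i$. The first equality excludes a shared positive atom. By the second, the closed set $\{V_i\ge u_i\}$ has probability one, so it contains $S_i$. ∎

**Lemma A.2.** *If $\gamma_i=\gamma_j$, then $u_i=u_j$ and $F_i\le\max\{F_i(0),F_j\}$. In particular, $F_i=F_j$ if also $F_i(0)=F_j(0)$.*

**Proof.** For $x\in S_i$, Lemma A.1 and (2) give
$$u_i-u_j\le V_i(x)-V_j(x)=xD_{ij}(x)\bigl(F_j(x)-F_i(x)\bigr).\tag{4}$$
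At $x=\max S_i$ we have $F_i(x)=1$, so $u_i\le u_j$. Exchanging $i$ and $j$ gives $u_i=u_j$. Now (4) says that $F_i\le F_j$ on $S_i\setminus\{0\}$. For any $x$ with $F_i(x)>F_i(0)$, the point $s=\max(S_i\cap[0,x])$ is positive, and so $F_i(x)=F_i(s)\le F_j(s)\le F_j(x)$. ∎

### A.2 Proof of Theorem 4.1, Parts 1 and 2

**Step 1: $F^*$ is a symmetric MNE.** The function $\varphi(x)=u^*+\gamma g(x)-xp_n$ is strictly convex, nonnegative and zero at $\underline x$. Hence
$$K(x)=p_n+\frac{\varphi(x)}{x-\underline x}\cdot\frac{x-\underline x}{x}$$
is strictly increasing for $x>\underline x$. Moreover, $K$ is continuous on $[\underline x,1]$, $K(1)>p_1$, and $K(\underline x)=p_n$ if $\underline x>0$. So $F^*$ is a CDF with no positive atom. Its support is $[\underline x,\overline x]$, where $\overline x$ is the first point of $[\underline x,1]$ with $K\ge p_1$.

Against $F^*$, an effort $x<\underline x$ earns $xp_n-\gamma g(x)\le u^*$. An effort $x\ge\underline x$ earns $\min\{u^*,\,xp_1-\gamma g(x)\}$, which equals $u^*$ on $[\underline x,\overline x]$. Thus $F^*$ is a best response.

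**Step 2: there is no other symmetric MNE.** Let a symmetric MNE have CDF $F$, support $S$ and utility $u$, so that $V_i(x)=xP(F(x))-\gamma g(x)$. By Lemma A.1, $F$ has no positive atom. At $s=\min S$, therefore, $s=0$ or $F(s)=0$. In both cases
$$u=V_i(s)=sp_n-\gamma g(s)\le u^*\le V_i(\underline x)\le u.$$
Hence $u=u^*$ and $s=\underline x$. Lemma A.1 now gives $P(F)\le K$, and so $F\le F^*$, on $(0,1]$, with equality on $S\setminus\{0\}$.

If $x>0$ and $F(x)<1$, let $t=\min(S\cap[x,1])$. Then $F(x)=F(t)=F^*(t)\ge F^*(x)$. So $F=F^*$ on $(0,1]$, and at $0$ by right-continuity.

**Step 3: if $\kappa\le p_n$, every MNE is symmetric.** Suppose $F_i(0)>0$ and take $j\ne i$. The two lemmas give $u_j=u_i=V_i(0)=0$. But $W_j(0)>p_n\ge\kappa$, so $V_j(x)\ge xW_j(0)-\gamma g(x)>0$ for small $x>0$, contradicting Lemma A.1. Hence all $F_i(0)$ vanish, and the $F_i$ coincide by Lemma A.2. ∎

### A.3 Proof of Theorem 4.1, Part 3

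Part 2 covers $\kappa\le p_n$. If $\kappa\ge p_1$, then $\gamma g(x)>xp_1$ for all $x>0$, so everyone plays $0$. It remains to treat $p_n<\kappa<p_1$, where $\underline x=u^*=0$.

**Case $n=2$.** By Lemma A.2, an asymmetric MNE has, say, $F_1(0)<q:=F_2(0)$. Then $u_1=u_2=0$, and that lemma, applied in both directions, gives $F_2=\max\{q,F_1\}$. Since $V_1\le0$ near zero, $P(q)\le\kappa$.

The point $s=\min\{x:F_1(x)\ge q\}$ is positive and lies in $S_1$. Therefore $P(F_2(s))=\gamma g(s)/s>\kappa\ge P(q)$. It follows that $F_1(s)=F_2(s)>q$, while both CDFs are at most $q$ below $s$. This shared atom contradicts Lemma A.1.

**Case $n\ge3$.** Let $\Phi(y,z)$ be the expected bias of a creator who independently beats each of $n-2$ rivals with probability $y$ and the last rival with probability $z$. It is continuous and strictly increasing in each argument, and $\Phi(y,y)=P(y)$. Choose $q$ slightly above $P^{-1}(\kappa)$, so that $\Phi(0,q)<\kappa<\Phi(q,q)$. Put
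$$\widetilde P(y)=\Phi(y,\max\{y,q\}),\qquad G=\widetilde P^{-1}\bigl(\min\{K,p_1\}\bigr).$$
Then $G$ is a CDF supported on $[0,\overline x]$, with no positive atom and with $G(0)<q$.

Let creator $n$ play $\max\{G,q\}$ and let the others play $G$. As in Step 1, the others earn at most $0$ everywhere and exactly $0$ on $[0,\overline x]$. Creator $n$ faces the bias $P(G)\le\widetilde P(G)$, with equality where $G\ge q$. She thus earns at most $0$ everywhere, and exactly $0$ on $\{0\}\cup\{x\le\overline x:G(x)\ge q\}$, which carries her strategy. This is an asymmetric MNE. ∎

## Appendix B: Omitted Proofs in Section 4.2

Put $C=\sum_kc_kb_k$ and $R=P+C$. Apply Theorem 4.1 to $\boldsymbol p+\boldsymbol c$, so that $\underline x$, $u^*>0$ and $K$ now depend on $c_n$ but on no other $c_k$. The effort at quantile $y$ is $x(y)=K^{-1}(R(y))$. It receives expected bias $P(y)$ and expected compensation rate $C(y)$. Hence
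$$\Pi(\boldsymbol c)=n\int_0^1(\alpha P-C)\,x\,dy+\alpha p_0\,h\Bigl(\int_0^1x\,dy\Bigr).\tag{5}$$

**Proof of Example 4.3.** Let $r=\varepsilon+c_3$ and $M=2P+\varepsilon/2$. Solving $K(x)=R$ gives $x=Z/3$, where $Z=(R+\sqrt{R^2-r^2})/2$. By (5), $\Pi=\int(2M-R)Z=\int M^2-\int\ell$, where
$$\ell=(R-M)^2+(2M-R)(R-Z),\qquad \frac{r^2}{4R}\le R-Z\le\frac{r^2}{2R}\le\frac R2.$$
We have $\ell\ge(R-M)^2/2$. This is clear if $R\le2M$, and otherwise follows from $(R-2M)R\le(R-M)^2$.

The admissible choice $c_k=p_k+\varepsilon/2$ gives $R=M$ and $\ell\le25\varepsilon^2/8$. So every $\boldsymbol c$ that is at least as profitable satisfies $\int(R-M)^2\le25\varepsilon^2/4$. Since the $b_k$ are linearly independent, such vectors lie within $O(\varepsilon)$ of $(1,\frac12,0)$, away from the admissibility bound $c_1<2$. For small $\varepsilon$, a maximizer therefore exists by compactness, and every maximizer has $c_1>c_2$.

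Along any sequence of maximizers with $\varepsilon\to0$, the functions $R$ and $M$ have the same positive limit at each $y>0$. Thus $\liminf\ell/r^2\ge1/4$ pointwise. Fatou's lemma and $\int\ell\le25\varepsilon^2/8$ give $\limsup r^2/\varepsilon^2\le25/2<16$. So $c_3<3\varepsilon=\alpha p_3$ for small $\varepsilon$. ∎

**Proof of Proposition 4.4.** For $k<n$ and $y>0$ we have $\partial x/\partial c_k=b_k/K'(x)$. This is uniformly bounded, because convexity of $K(x)=u^*/x+\gamma x^{\beta-1}$ gives
$$K'(x)\ge K(x)-K(\underline x)=R(y)-R(0)\ge(p_k-p_n)b_k(y).$$
We may therefore differentiate (5) under the integral. Using $xK'(x)=(\beta-1)R-\beta u^*/x$, we get
$$\partial_k\Pi=n\int_0^1\frac{b_k\,\psi}{K'(x)}\,dy,\qquad \psi=(\alpha+1-\beta)P-\beta C+\frac{\beta u^*}{x}+\frac{\alpha p_0}{n}h'\Bigl(\int_0^1 x\,dy\Bigr).$$
Since $\alpha\le\beta-1$, the function $\psi$ is strictly decreasing in $y$.

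Suppose a maximizer has $c_k>c_{k+1}$ with $k\le n-2$. We may slightly lower $c_k$ or raise $c_{k+1}$, so $\partial_k\Pi\ge0\ge\partial_{k+1}\Pi$. Then $\psi$ must vanish at some $y_0\in(0,1)$. The ratio $\rho=b_{k+1}/b_k$ is positive and strictly decreasing on $(0,1)$, so
$$\partial_{k+1}\Pi-\rho(y_0)\,\partial_k\Pi=n\int_0^1\frac{b_k\,(\rho-\rho(y_0))\,\psi}{K'(x)}\,dy>0,$$
a contradiction. ∎

## Appendix C: Omitted Proofs in Section 5

**Proof of Proposition 5.1.** Every creator can guarantee a positive utility, so no support contains $0$. By Lemma A.2, the creators of each type $T\in\{H,L\}$ share $F_T$, $S_T$, $W_T$, $V_T$ and $u_T$.

**Step 1: $F_H\le F_L$, and $u_L$ has the stated value.** The first claim follows the argument of [1, Proposition F.3]. Let $\Delta=\gamma_L-\gamma_H$. By (2), $V_H-V_L=xD\,(F_L-F_H)+\Delta g$ with $D>0$. Put $t=\max S_L$. For $x\in S_H$ with $x<t$,
$$V_H(x)-V_L(x)\ge u_H-u_L\ge V_H(t)-V_L(t)\ge\Delta g(t)>\Delta g(x),$$
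so $F_H(x)<F_L(x)$. For $x\ge t$ we have $F_L(x)=1$. Thus $F_H\le F_L$ on $S_H$, and hence everywhere, as in Lemma A.2. By (2), $W_L\le W_H$.

Nobody has mass below $s=\min S_L$. If a rival of a type-$L$ creator had an atom at $s$, then $F_L(s)>0$ and the atom would be shared. So $W_L(s)=p_n$ and $u_L=sp_n-\gamma_Lg(s)$. She can guarantee the maximum of this expression, so $u_L$ equals that maximum.

**Step 2: $u_H$ is unique.** Take a second MNE, marked with primes. Write $W_T=w_T(F_H,F_L)$, where $w_T$ is the polynomial given by (1), nondecreasing in both arguments. Define
$$Q(q)=\min\{x\in S_H:F_H(x)\ge q\},\qquad Q'(r)=\min\{x\in S_L':F_L'(x)\ge r\}.$$
Every nondecreasing map of $[0,1]$ into itself has a fixed point [10]. Let $q$ be a fixed point of $F_H'\circ Q'\circ F_L\circ Q$. Put $x=Q(q)$, $r=F_L(x)$ and $z=Q'(r)$, so that $F_H'(z)=q$.

Either $F_H(x)=q$, or $F_H$ has an atom at $x$. In the latter case $n_H=1$ by Lemma A.1, and $w_H$ does not depend on its first argument. The same reasoning applies to $F_L'$ at $z$. Consequently
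$$W_H(x)=w_H(q,r)\le W_H'(z),\qquad W_L'(z)=w_L(q,r)\le W_L(x).$$

Suppose $z>x$. From $V_H(z)\le V_H(x)$ we get
$$(z-x)W_L(x)\le(z-x)W_H(x)\le\gamma_H\bigl(g(z)-g(x)\bigr)<\gamma_L\bigl(g(z)-g(x)\bigr).$$
Then $u_L'=V_L'(z)\le zW_L(x)-\gamma_Lg(z)<V_L(x)\le u_L$, contradicting Step 1. So $z\le x$, and
$$u_H'\ge V_H'(x)\ge xW_H'(z)-\gamma_Hg(x)\ge V_H(x)=u_H.$$
Exchanging the two equilibria gives $u_H'=u_H$. ∎

**Proof of Example 5.2.** Here $u_L=0.02$. For $u=0.044$, the pseudo strategy $y=F_H^u(x)$ solves $x(0.51+0.39y)-x^2=0.044$, and its support starts at $x=0.4$. On this support a type-$L$ creator earns
$$x\bigl(p_1y^2+2p_2y(1-y)+p_3(1-y)^2\bigr)-\tfrac98x^2=0.044-x(1-y)(0.01+0.38y)-\tfrac18x^2.$$
This equals $0.02$ at $x=0.4$. For $0.4\le x\le0.5$ we have $y\le0.2$, so $(1-y)(0.01+0.38y)\ge0.01$ and the utility is at most $0.02$. For $x\ge0.5$ it is at most $0.044-1/32<0.02$. So the condition holds.

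Suppose a separated MNE exists. Each type has two members, so both CDFs are continuous by Lemma A.1. Since $F_H\le F_L$, we have $\max S_L\le s:=\min S_H$.

Consider the two-creator game with biases $(0.5,0.3)$ and cost $\frac98x^2$. Utilities against $F_L$ in that game equal $V_L$ on $S_L$ and are at most $V_L$ elsewhere. So $F_L$ is its symmetric MNE, and Theorem 4.1 gives
$$0.3+0.2F_L(x)=\frac{0.02}{x}+\frac{9x}{8}\qquad\text{on }S_L=[2/15,\,0.4].$$
Hence $s\ge0.4$ and $u_H=0.51s-s^2\le0.044$. But $F_L(0.3)=25/48>1/2$, so $W_H(0.3)\ge\frac34(0.5)+\frac14(0.3)=0.45$. Then $V_H(0.3)\ge0.045>u_H$, contradicting Lemma A.1. ∎
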